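# MAP Estimation on Perfect Graphs in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum a posteriori (MAP) configuration of a graphical model can be found in polynomial time if its nand Markov random field is a perfect graph. A bound of $O(N^3)$ was originally claimed for fields with $N$ nodes. However, the linear program behind that claim has a constraint for every maximal clique, and the known general bounds exceed $N^4$. This article gives an exact algorithm that uses $O(N^2\log N\log(NW))$ expected operations for integer weights up to $W$. It applies to every perfect field whose potential tables have bounded size, whatever the topology, reparameterization or pruning. The main step is a structure theorem: the clique constraints of such a field are equivalent to a linear program of size $O(N)$, which can be built without enumerating the cliques. A scaling method then solves this program exactly. Unpruned fields are solved in nearly quadratic time with no bound on the tables.

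## 1 INTRODUCTION

Finding the most probable configuration of a discrete graphical model is a basic task in vision, coding and computational biology, and it is NP-hard in general (Shimony, 1994). One route to exact algorithms rewrites it as a maximum weight stable set problem on a conflict graph, the nand Markov random field or NMRF (Jebara, 2009; Sanghavi et al., 2009). The main theorem of Jebara (2009) states that MAP estimation is in P if the NMRF is perfect, and that linear programming then takes $O(N^3)$ time on $N$ nodes. Membership in P follows from Grötschel et al. (1988). The argument for the cubic bound, though, counts only the variables of the linear program (LP). The LP also has a constraint for each maximal clique, and there can be on the order of $N^{T/2}$ of these when potential tables have $T$ entries.

Later work refined the approach. Foulds et al. (2011) corrected its message passing claim. Weller and Jebara (2013) and Weller (2015) combined it with reparameterization and pruning, and determined which binary pairwise models it solves. The triplet relaxation is tight for those models (Weller et al., 2016).

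For multi-label and higher-order models, the available bounds come from generic solvers. Weller and Jebara (2013) record $O(N^6)$ for semidefinite programming and $O(N^3\sqrt{n_K})$ for linear programming with $n_K$ maximal cliques. The solver of Huang et al. (2022) lowers the first bound to $\tilde O(N^{2\omega}+N^{4.5})$, where $\omega$ is the exponent of matrix multiplication. Even if $n_K=O(N)$, general LP solvers pay the cost of a dense matrix product (Cohen et al., 2021). A recent algorithm for perfect graphs based on counting walks (Ahmadi et al., 2026) has a much larger exponent.

This article brings the exponent down to two. For each fixed $T$, we show that every perfect NMRF has an exact LP formulation of size $O(N)$ (Theorem 3), and that its MAP estimate can be found in $O(N^2\log N\log(NW))$ expected operations (Theorem 5). An NMRF can have $\Theta(N^2)$ edges, so this is within logarithmic factors of the worst-case cost of writing the graph down. The hidden constants depend on $T$, but the exponents do not.[^1]

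The plan of the article is as follows. Section 2 defines NMRFs and disposes of the unpruned case. Section 3 recalls the packing LP. Section 4 proves that, without odd holes and antiholes, a clique that can be copied freely must be organized along a tree. Section 5 uses this to compress all cliques, and Section 6 derives the small LP. Section 7 solves the LP and proves the main theorem. A discussion closes the article.

[^1]: We count arithmetic operations and comparisons on real numbers, including the exponentials and logarithms used by the solver in Theorem 4. Throughout, $N\ge2$.

## 2 NAND MARKOV RANDOM FIELDS

Consider a model $p(X)\propto\prod_{c\in C}\psi_c(X_c)$ with positive potentials over variables $x_1,\dots,x_n$. Variable $x_i$ takes the labels $0,\dots,|x_i|-1$, where $|x_i|\ge2$. We assume that the log-potentials are integers after a common rescaling.

A *node* is an assignment of labels to a nonempty set of variables, its *scope*. We store it as the increasing list of the variables in its scope together with the list of their labels. Two nodes *conflict* if they give different labels to some variable.

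**Definition 1 (NMRF)** *An NMRF is a graph $\mathcal G$ on $N$ distinct nodes, in which two nodes are adjacent exactly when they conflict, with weights $w_v\in\{1,\dots,W\}$. It represents $p$ if $\log p(X)$ is an increasing affine function of the total weight of the nodes that $X$ extends. Its table size is the maximum of $\prod_{i\in c}|x_i|$ over the scopes $c$ of its nodes.*

The *unpruned* NMRF of Jebara (2009) has a node for every configuration of every maximal clique of the model's graph $G$. More generally, one may split the potentials over smaller scopes, reparameterize them, subtract the minimum from each table and delete the nodes of weight zero (Weller & Jebara, 2013). Definition 1 covers all these constructions.

The nodes extended by a configuration form a stable set, and every stable set extends to a configuration. Hence any extension of a maximum weight stable set is a MAP estimate.

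The unpruned case turns out to be elementary.

**Lemma 1** *If the unpruned NMRF is perfect, then $G$ is chordal and a MAP estimate can be found in $O(N^2\log N)$ operations, with an absolute constant.*

**Proof 1** Suppose that $x_1,\dots,x_\ell$ is a chordless cycle of $G$ with $\ell\ge4$. For each $i$, fix a maximal clique containing $x_i$ and $x_{i+1}$, with indices taken cyclically. It contains no other variable of the cycle. Let $e_i(a,b)$ be its configuration with $x_i=a$, $x_{i+1}=b$ and all other variables $0$.

The nodes $e_1(1,0),\dots,e_\ell(1,0)$ induce a cycle of length $\ell$. Replacing $e_1(1,0)$ by the two nodes $e_1(1,1)$ and $e_1(0,0)$ gives an induced cycle of length $\ell+1$. One of these cycles is odd and has length at least five, which contradicts perfection.

So $G$ is chordal, and a junction tree on its maximal cliques can be found in linear time (Tarjan & Yannakakis, 1984). Max-product on this tree sends fewer than $N$ messages, each at a cost of $O(N\log N)$. ∎

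Pruning is therefore what takes the method beyond junction trees. From now on, $\mathcal G$ is any perfect NMRF with table size at most a fixed $T$, and constants in $O(\cdot)$ may depend on $T$.

Every clique of $\mathcal G$ has at most $T$ nodes. Indeed, a uniformly random configuration extends each node with probability at least $1/T$, and these events are disjoint for the nodes of a clique.

## 3 PACKING LINEAR PROGRAMS

An *odd hole* is an induced cycle of odd length at least five, and an *odd antihole* is the complement of one. A perfect graph contains neither. An *antipath* is an induced path of the complement graph.

For a vector $b\ge0$ on the nodes, write $b(S)=\sum_{v\in S}b_v$, and let $\alpha(b)$ be the maximum of $b(S)$ over stable sets $S$.

- A *packing* is a vector $\xi\ge0$ with $\xi(K)\le1$ for every clique $K$.
- A *cover* of $b$ is a finite list of cliques $K$ with coefficients $y_K\ge0$ such that $\sum_Ky_K\mathbf 1_K\ge b$. Repeated and empty cliques are allowed. Its *value* is $|y|=\sum_Ky_K$.

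A stable set meets each clique at most once, so $|y|\ge\alpha(b)$.

**Theorem 1** *(Lovász, 1972; Chvátal, 1975) In a perfect graph, the packings are exactly the convex combinations of incidence vectors of stable sets.*

The difficulty is the number of constraints. Take a star model whose center has $q$ labels and which has $n$ binary leaves. Its unpruned NMRF consists of $q$ matchings of $n$ edges each, with all edges present between different matchings. This graph is perfect, has $N=2qn$ and $T=2q$, and has $n^q=(N/T)^{T/2}$ maximal cliques. Here the cliques have an evident product structure. The next two sections show that perfection always forces a structure of this kind.

## 4 BERGE PATTERNS

The following picture motivates the definitions. Take a clique whose nodes occupy a set $P$ of positions. Suppose that, for each $j\in P$, we can move to a copy of the clique that keeps node $j$ and some variables tied to it, while all other variables are replaced by fresh ones. Whether node $i$ of one copy conflicts with node $l$ of another then depends only on the set of moves that separate the copies.

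**Definition 2 (Pattern)** *A pattern on a finite set $P$ assigns to each unordered pair $il$ of distinct positions a nonempty family $\Delta_{il}$ of subsets of $P$. The family is closed under taking subsets, and $U\in\Delta_{il}$ implies $U\cup\{i,l\}\in\Delta_{il}$. The pair is global if $P\in\Delta_{il}$.*

An *arrangement* $A$ is a finite tree whose edges are labelled by nonempty subsets of $P$. Its vertices are called *sites*. Let $U(c,c')$ be the union of the labels on the path between sites $c$ and $c'$. The graph $\Gamma(A)$ has a vertex $(i,c)$ for each position $i$ and site $c$, with

$$(i,c)\sim(l,c')\iff i\ne l\ \text{ and }\ U(c,c')\in\Delta_{il}.\tag{1}$$

A pattern is *Berge* if no $\Gamma(A)$ contains an odd hole or an odd antihole. Restricting the positions and labels to a subset of $P$ preserves this property.

**Lemma 2** *A Berge pattern with at least two positions has a global pair.*

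**Proof 2** We use induction on $|P|$. The case $|P|=2$ is immediate from Definition 2. Let $|P|\ge3$, and suppose that no pair is global.

For $p\in P$, let $D_p$ be the graph of pairs $il$ with $P\setminus\{p\}\in\Delta_{il}$, and let $V_p$ be its set of non-isolated vertices. By induction, $V_p\ne\emptyset$. Also $p\notin V_p$, since an edge of $D_p$ at $p$ would be global.

*Step 1: $D_p$ is connected on $V_p$.* Suppose that $ab$ and $a'b'$ are edges in different components. Take a star with leaves $c_1,c_2,c_3$ and all labels equal to $P\setminus\{p\}$. Then
$$(a,c_1),\ (b,c_3),\ (a,c_2),\ (a',c_2),\ (b',c_1)$$
is an induced 5-cycle, a contradiction. Write $d_p$ for distance in $D_p$.

*Step 2: a parity constraint.* For $p\ne q$, call an ordered pair $(a,b)$ a *$(p,q)$-link*

- of length $0$ if $a=b\in V_p\cap V_q$;
- of length $1$ if $a\in V_p\setminus V_q$ and $b\in V_q\setminus V_p$.

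A $(p,q)$-link always exists. Let $p,q,r$ be distinct. Take a $(p,q)$-link $(a,b)$, a $(q,r)$-link $(b',e)$ and an $(r,p)$-link $(e',a')$, of lengths $\ell_1,\ell_2,\ell_3$. We claim that

$$\ell_1+\ell_2+\ell_3+d_q(b,b')+d_r(e,e')+d_p(a',a)\ \text{ is even.}\tag{2}$$

Color the corners of a pentagon $p,q,r,q,r$ in order, and triangulate it from the first corner. Each triangle then has three different colors. Build an arrangement with a site for each triangle, a site for each side, and $|P|$ *spare* sites for each corner, as follows.

- Join two triangles that share a diagonal. The label is $P$ minus the two colors of the diagonal.
- Join each side to its triangle. The label is $P$ minus the two colors of the side.
- Join each spare site of a corner to one triangle containing that corner. The label is $P$ minus the color of the corner.

Triangles, sides and spare sites have three, two and one corners respectively. The sites that have a given corner form a subtree, and no site has two corners of the same color. Hence, for $c\ne c'$, the set $U(c,c')$ is $P$ minus the colors of the corners common to $c$ and $c'$.

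Two distinct sites that are not triangles have at most one common corner. Since no pair is global, vertices at two such sites are adjacent exactly when the sites share a corner, say of color $o$, and the two positions are adjacent in $D_o$.

Along the five sides, in order, place the links
$$(a,b),\ (b',e),\ (e,b'),\ (b',e),\ (e',a').$$
A link of length $0$ contributes one vertex at the site of its side, and a link of length $1$ contributes two adjacent vertices. At a corner of color $o$, each of the two incident sides has exactly one vertex whose position lies in $V_o$.

- If these two positions differ, connect the vertices along a shortest path of $D_o$, placing its interior positions at distinct spare sites of the corner.
- If they are equal, connect the vertices through one $D_o$-neighbor of that position, placed at a spare site.

By the adjacency rule above, the result is an induced cycle. It has length at least five, and its length has the parity of the sum in (2). This proves (2).

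*Step 3: the contradiction.* Since $p\notin V_p$ for every $p$, the sets $V_p$ have empty intersection. Choose a minimal subfamily with empty intersection. It has at least two members.

Suppose that it has exactly two, $V_p$ and $V_q$. Fix a third position $r$, a $(q,r)$-link $(b',e)$ and an $(r,p)$-link $(e',a')$. For every $a\in V_p$, the pair $(a,b')$ is a $(p,q)$-link of length $1$. Taking $a=a'$, and then taking $a$ to be a $D_p$-neighbor of $a'$, gives different parities in (2). This is impossible.

So the subfamily has three distinct members $V_p,V_q,V_r$. By minimality, for each $o\in\{p,q,r\}$ there is a position $i_o$ that lies outside $V_o$ but in the other two sets. Apply (2) to the links $(i_r,i_r)$, $(i_p,i_p)$, $(i_q,i_q)$. This shows that
$$d_q(i_r,i_p)+d_r(i_p,i_q)+d_p(i_q,i_r)$$
is even. Now replace the first link by $(i_q,i_p)$, which has length $1$. Then (2) shows that $d_r(i_p,i_q)$ is odd. By symmetry all three distances are odd, so their sum is odd, a contradiction. ∎

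**Definition 3 (Scaffold)** *A scaffold is a tree whose vertices are labelled by positions, with a distinguished vertex $s_i$ of label $i$ for each $i\in P$. For all $i\ne l$, the set of labels on the path from $s_i$ to $s_l$ must belong to $\Delta_{il}$.*

Labels may repeat in a scaffold. The next proof relies on this freedom.

**Lemma 3** *A Berge pattern on $k$ positions has a scaffold with at most $k!$ vertices.*

**Proof 3** We use induction on $k$, the case $k=1$ being trivial. Let $H$ be the graph of non-global pairs. By Lemma 2, $H$ is not complete. We split it as in the classical study of chordal graphs (Dirac, 1961).

Choose a maximal nonempty set $Z$ that is connected in $H$ and for which $M=P\setminus(Z\cup X)$ is nonempty, where $X$ is the set of $H$-neighbors of $Z$ outside $Z$. All pairs between $M$ and $Z$ are global. No pair between $M$ and $X$ is global, since otherwise its end in $X$ could be added to $Z$.

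By induction there are scaffolds for the restrictions to $Z\cup X$, to $M$, and to $M\cup\{j\}$ for each $j\in X$. Start from the first, with distinguished vertices $s_j$. Attach the scaffold for $M\cup\{j\}$ by identifying its distinguished vertex of label $j$ with $s_j$. Attach the scaffold for $M$ by an arbitrary edge. The resulting tree $A$ has at most $(|X|+2)(k-1)!\le k!$ vertices.

Make $A$ an arrangement by giving each edge the set of labels of its ends. The vertices $\hat\jmath=(j,s_j)$ with $j\in Z\cup X$ form a clique of $\Gamma(A)$. Call a clique an *$M$-clique* if it consists of one vertex $(i,c)$ for each $i\in M$, where $c$ has label $i$. The scaffold for $M$ supplies an $M$-clique $K_0$. For $j\in X$, the scaffold for $M\cup\{j\}$ supplies an $M$-clique $K_j$ that is complete to $\hat\jmath$, meaning that all its vertices are adjacent to $\hat\jmath$. These cliques are pairwise disjoint.

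It suffices to find one $M$-clique complete to all $\hat\jmath$ with $j\in X$. It is automatically complete to those with $j\in Z$, so its sites can serve as the remaining distinguished vertices.

*Claim: for distinct $j,l\in X$, no antipath of odd length joins $\hat\jmath$ to $\hat l$ with all its interior positions in $M$.*

Fix $i_0\in M$. For each position in $Z\cup\{i_0\}$, temporarily add a leaf to $A$ by an edge labelled $P$, and take the vertex with that position at that leaf. The new vertices with positions in $Z$ induce a connected subgraph of the complement. Each of $\hat\jmath$ and $\hat l$ has a non-neighbor among them. So they contain the interior of an antipath $\Pi$ from $\hat\jmath$ to $\hat l$, of length at least two.

The new vertex with position $i_0$ is adjacent to the whole interior of $\Pi$ and to neither end. If $\Pi$ had odd length, this vertex would complete an odd antihole. So $\Pi$ has even length. An antipath as in the claim has length at least three, and its interior is complete to that of $\Pi$. The two would form an odd antihole. This proves the claim.

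Now process the elements of $X$ in turn, starting from $K=K_0$. Suppose that $K$ is an $M$-clique complete to the set $Y$ of vertices $\hat\jmath$ already processed, and let $l$ be next. Both $K\cup Y$ and $K_l\cup\{\hat l\}$ are cliques, so the complement graph on their union is bipartite. Let $F$ be its component containing $\hat l$.

The set $F$ avoids $Y$, because a shortest path in it from $\hat l$ to $Y$ would contradict the claim. For each $i\in M$, the two vertices with position $i$ are adjacent in the complement, so $F$ contains both or neither. Therefore the Kempe exchange
$$K\leftarrow(K\setminus F)\cup(K_l\cap F)$$
gives an $M$-clique complete to $Y\cup\{\hat l\}$. After the last step, $K$ is the required clique. ∎

We use Lemma 3 in the following form. There is a computable number $h(k)$ such that every pattern on $k$ positions has one of the following:

- a scaffold with at most $k!$ vertices;
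- an arrangement $A$ with at most $h(k)$ sites, all of whose labels are singletons, such that $\Gamma(A)$ contains an odd hole or odd antihole.

Indeed, there are finitely many patterns on $k$ positions, and subdividing the edges of an arrangement makes its labels singletons.

## 5 COMPRESSING CLIQUES

We represent families of cliques as acyclic joins of tables whose entries are variables of the model. A family is split until it has a scaffold. If it cannot be split, it contains enough sunflowers to realize an odd hole or antihole. This use of sunflowers is in the spirit of the delta-system method (Füredi, 1983). Splitting a join into simpler acyclic pieces is familiar from query evaluation (Marx, 2013; Abo Khamis et al., 2017).

**Definition 4 (Template)** *A template of order $k$ consists of the following.*

1. *A finite set $\Omega$ of columns, and a tree $\mathcal T$ with a bag $\Omega_t\subseteq\Omega$ at each vertex. The bags containing any one column form a nonempty subtree.*
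2. *For each $t$, a table $R_t$ whose entries are maps $\Omega_t\to\{1,\dots,n\}$.*
3. *For each position $i\in\{1,\dots,k\}$, a home vertex $t_i$, a key $J_i\subseteq\Omega_{t_i}$, a list $z_i$ of columns from $J_i$, and an equally long list $\lambda_i$ of labels.*

*For each $\rho\in R_{t_i}$, the variables $\rho(z_i)$ with the labels $\lambda_i$ must form a node $v_i(\rho)$ of $\mathcal G$. Entries of $R_{t_i}$ that give the same node must agree on $J_i$.*

A *row* is a map on $\Omega$ whose restriction to each bag lies in the table of that bag. The template *lists* the tuples $(v_1(\rho),\dots,v_k(\rho))$ arising from its rows. It is *sound* if the nodes of each listed tuple are pairwise adjacent. It is *narrow* if every table has at most $N$ entries and the homes are distinct. In all templates below, $|\Omega|$ and $|\mathcal T|$ are bounded in terms of $T$.

A *witness* for positions $i\ne l$ is a column that occurs in both $z_i$ and $z_l$, with different labels. Define

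$$\Delta_{il}=\{U\subseteq\{1,\dots,k\}:\text{ some witness for }il\text{ lies in }J_j\text{ for all }j\in U\}.\tag{3}$$

If every pair has a witness, these families form a pattern, because a witness for $il$ lies in $J_i\cap J_l$. Call the template *finished* if (3) is a pattern that has a scaffold with at most $k!$ vertices. This can be tested in constant time.

**Lemma 4** *Given a finished template with tables of size at most $N^2$, one can compute in $O(N^2\log N)$ time a sound narrow template that lists every tuple listed by the original.*

**Proof 4** Use the scaffold as the new tree, and let $j(s)$ be the label of its vertex $s$. For each old column $z$, create one new column for each component of the subforest $\{s:z\in J_{j(s)}\}$. The bag at $s$ is then a copy of $J_{j(s)}$.

The table at $s$ is the projection of $R_{t_{j(s)}}$ onto $J_{j(s)}$. By Definition 4 it has at most $N$ entries. Position $i$ gets the home $s_i$ and the copies of $J_i$ and $z_i$ in that bag.

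Copying values turns each old row into a new row with the same tuple. For each pair $il$, some witness lies in $J_{j(s)}$ for every $s$ on the path from $s_i$ to $s_l$. Its copies at $s_i$ and $s_l$ are thus the same new column. So $v_i$ and $v_l$ conflict in every new row. ∎

The *rank* of a template is the pair
$$\Big(|\Omega|,\ \sum_t|\Omega\setminus\Omega_t|+\sum_i|\Omega\setminus J_i|\Big),$$
ordered lexicographically.

**Lemma 5** *Given a sound unfinished template with tables of size at most $N^2$, one can compute in $O(N^2\log N)$ time $O(1)$ sound templates of smaller rank that together list the same tuples. They have the same tree, and their tables have at most $N^2$ entries.*

**Proof 5** *Step 1: coincidences.* For every two distinct columns $z,z'$ that share a bag, output the following template. In each bag containing both columns, keep only the entries on which they agree. Then identify $z$ with $z'$ everywhere. The subtrees of the two columns meet, so the result is a template. It has fewer columns, and its rows are the old rows with $\rho(z)=\rho(z')$.

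It remains to account for the rows that are injective on every bag. Let $R_t^0$ be the set of injective entries of $R_t$.

*Step 2: peeling.* Put $\nu=h(k)|\Omega|$ and $\Lambda=h(k)|\mathcal T|$. Consider $I\subseteq\Omega_t$, a subtable $R\subseteq R_t$ and a map $\kappa$ on $I$. The *petal* of an entry is the set of its values on $\Omega_t\setminus I$.

If $I\ne\Omega_t$, scan the entries of $R$ that extend $\kappa$ and greedily select entries with pairwise disjoint petals. Call $\kappa$ *rich in $R$* if $\nu+1$ are selected. If $I=\Omega_t$, call $\kappa$ rich when $\kappa\in R$. Two facts follow.

- If $\kappa$ is rich, then for any set of at most $\nu$ variables, some entry of $R$ extends $\kappa$ and has a petal that avoids the set.
- If $\kappa$ is not rich, the union $Y(\kappa)$ of the selected petals has at most $\nu|\Omega|$ elements and meets the petal of every entry of $R$ that extends $\kappa$.

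For $0\le d<\Lambda$, let $R_t^{d+1}$ consist of the entries $\rho\in R_t^d$ that pass both of these tests:

(a) for each $i$ with $t_i=t$, the restriction of $\rho$ to $J_i$ is rich in $R_t^d$;

(b) for each neighbor $t'$ of $t$, the restriction of $\rho$ to $\Omega_t\cap\Omega_{t'}$ is rich in $R_{t'}^d$.

By sorting, all these tables and sets $Y(\kappa)$ are computed in $O(N^2\log N)$ time.

*Step 3: every $R_t^\Lambda$ is empty.* Suppose not. Take any arrangement $A$ with singleton labels and at most $h(k)$ sites, and root it. We build a row $\rho_c$ for each site $c$, one bag at a time.

At the root, start with an entry of some $R_t^\Lambda$. Spread outward through $\mathcal T$ by test (b), always choosing a petal that avoids all variables used so far. By the subtree condition, the columns of that petal have not yet been assigned in the current row.

At a child $c'$ of $c$, joined to it by an edge labelled $\{j\}$, use test (a) to choose an entry at $t_j$ that agrees with $\rho_c$ on $J_j$ and has an unused petal. Then spread outward in the same way.

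The process uses at most $\nu$ variables and chooses at most $\Lambda$ entries. Each choice lowers the guaranteed level $d$ by at most one. So every choice is possible.

The chosen entries are injective. Hence each variable is introduced once, in a single column $z$, and it passes along an edge labelled $\{j\}$ exactly when $z\in J_j$. Therefore

$$\rho_c(z)=\rho_{c'}(z')\iff z=z'\ \text{ and }\ z\in J_j\text{ for all }j\in U(c,c').\tag{4}$$

In particular, the root row is injective. By soundness its nodes conflict pairwise, so every pair has a witness and (3) is a pattern.

Since the template is unfinished, we may choose $A$ so that $\Gamma(A)$ contains an odd hole or odd antihole. By (1), (3) and (4), the map $(i,c)\mapsto v_i(\rho_c)$ from $\Gamma(A)$ to $\mathcal G$ preserves both adjacency and non-adjacency. No two vertices of an odd hole or antihole have the same neighbors in it, so the map is injective there. This contradicts the perfection of $\mathcal G$.

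*Step 4: splitting.* Let $\rho$ be a row that is injective on every bag. Let $d$ be the largest level such that all its restrictions lie in the tables $R_t^d$. By Step 3, $d<\Lambda$, so one of these restrictions fails a test.

That test names a bag $t$ and a set $I\subseteq\Omega_t$ such that $\rho|_I$ is not rich in $R_t^d$. Here either $I=J_i$ with $t_i=t$, or $I=\Omega_t\cap\Omega_{t'}$ for a neighbor $t'$. Since $\rho|_{\Omega_t}\in R_t^d$, there are a column $z\in\Omega_t\setminus I$ and an index $a\le\nu|\Omega|$ with
$$\rho(z)=\varphi(\rho|_I),$$
where the partial function $\varphi$ sends $\kappa$ to the $a$-th smallest element of $Y(\kappa)$.

There are $O(1)$ choices of the level, the test, $z$ and $a$. For each choice, output a copy of the original template modified as follows. Keep only the entries of $R_t$ that satisfy the displayed equation. Then:

- if the test has type (a), add $z$ to $J_i$;
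- if the test has type (b), add $z$ to $\Omega_{t'}$ and extend each entry of $R_{t'}$ by the value of $\varphi$, deleting the entry if that value is undefined.

In both cases Definition 4 still holds, the rank drops, and no table gains entries. Each new row is an old row, so the new templates are sound. Each row considered in this step survives in at least one of them. ∎

**Theorem 2** *In $O(N^2\log N)$ time one can compute $O(1)$ sound narrow templates that together list every nonempty clique of $\mathcal G$.*

**Proof 6** For $k=1,\dots,T$ we construct sound narrow templates that list all ordered cliques of size $k$. There are $O(1)$ possible label lists. For $k=1$, take one single-bag template for each label list, whose table holds the scopes of all nodes with those labels.

For $k>1$, take a template constructed for $k-1$ and choose a label list $\lambda_k$. Add a list $z_k$ of new columns to every bag, let $J_k$ be the set of these columns, and choose any home $t_k$. Replace each table by its product with the set of scopes of the nodes that have labels $\lambda_k$. The tables now have at most $N^2$ entries.

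For each $i<k$, choose a column of $z_i$ and a column of $z_k$ that carry different labels, and keep only the entries of $R_{t_i}$ on which these two columns agree. The result is sound. Over the $O(1)$ possible choices, every ordered clique of size $k$ is listed.

Apply Lemma 5 repeatedly until all templates are finished. The rank bounds the depth of this recursion by a constant. Finally, apply Lemma 4. ∎

## 6 A LINEAR PROGRAM OF LINEAR SIZE

The templates give a dynamic program for the heaviest clique. We turn it into an LP in the standard way (Martin et al., 1990).

Root the tree of each template from Theorem 2. Working up from the leaves, delete each entry that has no consistent entry in the table of some child. Introduce a start *gate* $\sigma$. For each non-root vertex $t$, introduce a gate $(t,\kappa)$ for every restriction $\kappa$ of an entry of $R_t$ to the columns that $t$ shares with its parent. Gates and nodes of $\mathcal G$ are both called *symbols*.

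Each entry $\rho\in R_t$ defines a *rule*:

- its *head* is the gate at $t$ that agrees with $\rho$, or $\sigma$ if $t$ is a root;
- its *body* consists of the gates at the children of $t$ that agree with $\rho$, together with the node $v_i(\rho)$ if $t=t_i$.

There are $O(N)$ rules and symbols, and each body has $O(1)$ elements.

A *derivation* chooses a rule with head $\sigma$ and then, recursively, at most one rule for each gate in a chosen body. It is *complete* if it always chooses one. Complete derivations correspond to rows, and every derivation extends to a complete one. So the nodes in the bodies of a derivation are distinct and form a clique, and every nonempty clique arises from a complete derivation. A derivation uses at most $L=O(1)$ rules, and no symbol occurs in two of its bodies.

**Theorem 3** *For a perfect NMRF with table size at most $T$, the convex hull of the stable sets is the projection onto the node coordinates of*

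$$u\ge0,\qquad u_\sigma\le1,\qquad \sum_{\gamma\in\mathrm{body}(e)}u_\gamma\le u_{\mathrm{head}(e)}\quad\text{for every rule }e.\tag{5}$$

*This system has $O(N)$ variables, constraints and nonzero coefficients. It can be built deterministically in $O(N^2\log N)$ time.*

**Proof 7** Summing the constraints along a complete derivation of a clique $K$ gives $u(K)\le u_\sigma\le1$. So the projection consists of packings.

Conversely, start from a packing on the nodes. From the leaves up, set the value of each gate to the largest body sum among its rules. Then $u_\sigma=\max_Ku(K)\le1$, and (5) holds. Theorems 1 and 2 complete the proof. ∎

The second half of this proof also computes the weight of a heaviest clique in $O(N)$ operations, for any nonnegative node weights.

## 7 MAP ESTIMATION BY SCALING

We solve the LP exactly through $O(\log(NW))$ problems, each of which needs relative accuracy only $\Theta(1/N)$. Scaling, and fixing constraints that have large dual values, are classical ideas (Tardos, 1986; Gabow & Tarjan, 1989). Cole et al. (2024) combine such ideas with first-order methods under bounds on circuit imbalance. We need no such bound, because each clique constraint has slack $0$ or $1$ at every stable set.

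The approximate problems are handled by the following refinement of the algorithm of Sherman (2017).

**Theorem 4** *(Jambulapati & Tian, 2023, Theorem 1) Consider the game $\min_x\max_y\,(x^\top Ay-b^\top y+c^\top x)$, where $x\in[-1,1]^n$ and $y$ ranges over the probability simplex in $\mathbb R^d$. A pair with duality gap at most $\delta$ can be computed deterministically in time $O(\mathrm{nnz}(A)\,\|A\|_{1\to1}\log d/\delta)$. Here $\mathrm{nnz}(A)$ is the number of nonzero entries and $\|A\|_{1\to1}$ is the largest $\ell_1$ norm of a column.*

From now on, each clique in a cover is stored with a derivation. Let $m=O(N)$ be the number of rules plus $N+1$. A cover is *short* if its list has at most $m$ members.

Consider a vector $b\ge0$ on the nodes, a budget $\tau\ge0$ and a vector $f\ge0$ on the rules.

- Let $\mathrm{in}(\gamma)$ be the sum of $f_e$ over the rules whose body contains $\gamma$, except that $\mathrm{in}(\sigma)=\tau$.
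- For a gate, let $\mathrm{out}(\gamma)$ be the sum of $f_e$ over the rules with head $\gamma$. For a node, let $\mathrm{out}(v)=b_v$.

The *deficit* of $(b,\tau,f)$ is $\sum_\gamma(\mathrm{out}(\gamma)-\mathrm{in}(\gamma))_+$, summed over all symbols.

**Lemma 6** *There is a constant $c_T\ge1$ such that, given $(b,\tau,f)$ with deficit $\varepsilon$, a short cover of $b$ of value at most $\tau+c_T\varepsilon$ can be found in $O(N)$ operations. In particular, a cover with $O(N)$ members can be made short in $O(N)$ operations without increasing its value.*

**Proof 8** Treat $f_e$ as the capacity of rule $e$. While some budget remains and $\sigma$ has a rule with remaining capacity, build a derivation from such rules, expanding every gate that has one. Give its clique the largest coefficient that the budget and the capacities allow, and subtract that amount from them. Each step exhausts a rule or the budget.

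For a gate $\gamma$, let $r_\gamma$ be the capacity left on its rules at the end. For a node, let $r_v$ be the part of $b_v$ left uncovered. Write $\bar f_e$ for the capacity left on $e$. We claim that

$$r_\gamma\le(\mathrm{out}(\gamma)-\mathrm{in}(\gamma))_++\sum_{e:\,\gamma\in\mathrm{body}(e)}\bar f_e.\tag{6}$$

For a node this holds because it is covered to the amount $\mathrm{in}(v)-\sum_{e:v\in\mathrm{body}(e)}\bar f_e$. If $\gamma\ne\sigma$ is a gate with $r_\gamma>0$, it was expanded whenever it was reached. Its rules have then used exactly $\mathrm{in}(\gamma)-\sum_{e:\gamma\in\mathrm{body}(e)}\bar f_e$, which gives (6). If $r_\sigma>0$, the whole budget was used, which again gives (6).

Sum (6) over the gates one depth at a time, and then over the nodes. Depths and body sizes are bounded, so $\sum_vr_v\le c_T\varepsilon$ for a constant $c_T$. Cover the remainder by singletons.

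For the last statement, let $f_e$ be the total coefficient of the derivations that use $e$, and let $\tau$ be the value of the cover. The deficit is then zero. ∎

**Lemma 7** *Given $b\ge0$ and $\tau>0$, in $O(N^2\log N)$ operations one can find either a packing $\xi$ with $b^\top\xi>\tau$, or a short cover of $b$ of value at most $(1+\frac1{4m})\tau$.*

**Proof 9** Let $\tilde b=b/\tau$. Let $u$ range over vectors on the symbols with entries in $[0,1]$, and let $f\ge0$ satisfy $\sum_ef_e\le L$. Define
$$\Phi(u,f)=u_\sigma-\sum_v\tilde b_vu_v+\sum_ef_e\Big(\sum_{\gamma\in\mathrm{body}(e)}u_\gamma-u_{\mathrm{head}(e)}\Big).$$

After rescaling and adding a slack coordinate to $f$, the game $\min_u\max_f\Phi$ has the form in Theorem 4. Its matrix has $O(N)$ nonzero entries and columns of norm $O(1)$. So $O(N^2\log N)$ operations give a pair $(u,f)$ with duality gap at most $\delta=1/(4mc_T)$.

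Compute $\mu=\max_Ku(K)$. If $\mu<\sum_v\tilde b_vu_v$, then some node has $u_v>0$, so $\mu>0$. The vector $\xi_v=u_v/\mu$ is then a packing with $b^\top\xi>\tau$.

Otherwise, let $f'$ be the indicator of a complete derivation that attains $\mu$. Then $\Phi(u,f')=\mu-\sum_v\tilde b_vu_v\ge0$, so the gap bound gives $\min_{u'}\Phi(u',f)\ge-\delta$. For the triple $(\tilde b,1,f)$ we have
$$\Phi(u',f)=\sum_\gamma u'_\gamma\big(\mathrm{in}(\gamma)-\mathrm{out}(\gamma)\big),$$
and the minimum of this over $u'$ is minus the deficit. Hence the deficit is at most $\delta$. Apply Lemma 6 and multiply the resulting cover by $\tau$. ∎

To *truncate* a cover $y$ of $w$ at $\theta>0$, put
$$y^-_K=\min(y_K,\theta),\qquad y^+=y-y^-,\qquad b=\Big(w-\sum_Ky^+_K\mathbf 1_K\Big)_+.$$
Then $y^-$ covers $b$, and $y^+$ together with any cover of $b$ covers $w$. If $y$ is short, then $|y^-|\le m\theta$.

**Lemma 8** *Every stable set $S$ contained in the support of $b$ satisfies*
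$$b(S)+|y^+|\le\max\{w(S),\,|y|-\theta\}.$$

**Proof 10** If $S$ meets every clique with $y^+_K>0$, then $b(S)=w(S)-|y^+|$. Otherwise $S$ misses a clique with $y^-_K=\theta$. Since $y^-$ covers $b$, this gives $b(S)\le|y^-|-\theta$. ∎

The algorithm is shown below. Its first step is the isolation technique of Mulmuley et al. (1987), which Alizadeh (1995) applied to perfect graphs.

---

SCALING MAP ESTIMATION:

Input: a perfect NMRF with weights $w$, and the rules of Section 6.

1. Replace each $w_v$ by $(2N^2+1)w_v+\eta_v$, with the $\eta_v$ independent and uniform in $\{1,\dots,2N\}$.
2. Let $y$ be the cover of $w$ by singletons, and put $g=|y|$.
3. While $g>1/4$:
   - Truncate $y$ at $g$ and put $\tau=|y^-|-g/2$.
   - If $\tau>0$, apply Lemma 7 to $(b,\tau)$. If it returns a cover, combine that cover with $y^+$, make the result short, and call it $y$.
   - Set $g\leftarrow3g/4$.
4. Truncate $y$ at $2$, put $\beta=\lfloor|y|\rfloor-|y^+|$, and apply Lemma 7 to $(b,\beta-\frac12)$ to get a packing $\xi$.
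5. Output $S=\{v:b_v>0,\ \xi_v>\frac12\}$ if it is stable and $w(S)=\lfloor|y|\rfloor$. If this test or Step 4 fails, restart from the original weights.

---

**Theorem 5** *Fix $T$. Let $\mathcal G$ be a perfect NMRF with $N$ nodes, table size at most $T$ and integer weights at most $W$. An exact MAP estimate can be computed in*
$$O(N^2\log N\log(NW))$$
*expected operations. If the maximum weight stable set is unique, the same bound holds deterministically.*

**Proof 11** The rules are built once, in $O(N^2\log N)$ time.

The perturbation in Step 1 adds at most $2N^2$ to any set. So every optimum for the new weights is an optimum for the old ones. By the isolation lemma, independent uniform weights from $\{1,\dots,2N\}$ give any nonempty family of subsets of $N$ elements a unique heaviest member with probability at least $1/2$. Applied to the family of old optima, this shows that the new optimum is unique with probability at least $1/2$. Write $\alpha=\alpha(w)$ for the new weights.

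*Step 3 maintains a short cover with $|y|\le\alpha+g$.* This holds at the start. In an iteration, Lemma 8 and the invariant give
$$\alpha(b)+|y^+|\le\alpha.$$

- Suppose that a cover is returned. Since $\tau\le mg$, its value is at most $\tau+g/4=|y^-|-g/4$. So $|y|$ drops by at least $g/4$.
- Suppose that $\tau\le0$ or that a packing is returned. Then $\alpha(b)\ge\tau$, by Theorem 1 in the latter case. So $\alpha\ge|y^+|+\tau=|y|-g/2$.

In both cases the invariant holds with $3g/4$. The loop ends after $O(\log(NW))$ iterations with $\alpha\le|y|\le\alpha+1/4$. Thus $\lfloor|y|\rfloor=\alpha$, and any set that passes the test in Step 5 is optimal.

*Steps 4 and 5 succeed if the optimum $S^*$ is unique.* Let $B$ be the support of $b$ in Step 4. By Lemma 8, every stable set $S\subseteq B$ has $b(S)\le\beta$, and $b(S)\le\beta-1$ unless $S=S^*$. The set $S^*$ is nonempty, so taking $S=\emptyset$ gives $\beta\ge1$.

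The set $S^*$ meets every clique with $y^+_K>0$, since otherwise $\alpha\le|y|-2$. Hence $b(S^*\cap B)=b(S^*)\ge\alpha-|y^+|=\beta$. It follows that $S^*\subseteq B$ and that $\beta=\alpha(b)\le|y^-|\le2m$.

Consequently $(1+\frac1{4m})(\beta-\frac12)<\beta$, so Lemma 7 cannot return a cover. It returns a packing $\xi$ with $b^\top\xi>\beta-\frac12$.

By Theorem 1, $\xi$ is a convex combination of stable sets. Let $\pi$ be the total coefficient of those whose intersection with $B$ is $S^*$. Then $b^\top\xi\le\beta-(1-\pi)$, so $\pi>1/2$. Therefore $\xi_v>1/2$ on $S^*$ and $\xi_v<1/2$ on $B\setminus S^*$, and Step 5 outputs $S^*$.

Each attempt calls Lemma 7 $O(\log(NW))$ times, and the expected number of attempts is at most two. If the original optimum is unique, Step 1 can be omitted. Any configuration that extends the output is a MAP estimate. ∎

The theorem also has a consequence for graphs that do not come from a model.

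**Corollary 1** *In a perfect graph of bounded degree with $N$ vertices and positive integer weights at most $W$, a maximum weight stable set can be found in $O(N^2\log N\log(NW))$ expected operations.*

**Proof 12** Introduce a binary variable for each edge, and let the two ends of the edge give it opposite labels. Give each vertex one further private binary variable. This presents a graph of maximum degree $d$ as an NMRF of table size at most $2^{d+1}$. Apply Theorem 5. ∎

## 8 DISCUSSION

For unpruned perfect NMRFs, and for all perfect NMRFs with bounded tables, MAP estimation takes nearly quadratic time. With bounded tables, perfection plays two roles. It makes the packing LP integral, as was known. It also forces the cliques into a bounded number of acyclic joins of linear size, which removes the table size from the exponent.

The result has limits. The constants produced by Section 5 grow extremely fast with $T$, so the algorithm is not offered as a practical one, and no experiments are reported. Special families, such as attractive binary pairwise models, are still solved faster by graph cuts. An arbitrary perfect graph may need unbounded table size when written as a pruned NMRF, and Theorem 5 gives no improvement for such graphs.

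Two questions remain open. One is whether the dependence on $T$ can be made polynomial. The other is whether a bound on the clique number alone is enough for a subcubic algorithm.
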